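\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\qed}{\hfill$\Box$}

\begin{document}

\begin{center}
{\LARGE\bf Sharp bounds for sign errors in testing\\[2mm] by successive subdivision}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The procedure CaD of Ehm, Kornmeier and Heinrich tests hypotheses down a tree. Under a local Bonferroni condition, the probability of a false rejection and the expected number of topmost false rejections are both at most $\alpha$. We determine how much of this survives when the tests are two-sided normal tests and each rejection also declares a sign. For arbitrary dependence we compute the worst-case error probability exactly, on every finite tree. On the binary tree of depth $L$, with levels halved at each split, it is asymptotic to $\alpha\sqrt{L/2}$ as $L\to\infty$ and $\alpha^2L\to0$. For jointly normal statistics and $\alpha\le0.1$, the local Bonferroni condition bounds the expected number of topmost errors by $\alpha(1+\frac12\log_3R)$, where $R$ is the ratio of the largest to the smallest critical value. An example attains this bound in the limit at every power of $3$, and shows that on the binary tree the worst case grows like $\frac{\alpha}{2}\log_9L$.
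\end{abstract}

\section{Introduction}

Ehm, Kornmeier \& Heinrich (2009, 2010) locate effects by testing down a tree and abandoning a branch at its first acceptance. They prove that this procedure, ``Conquer and Divide'' [CaD], has familywise error at most the root level $\alpha$ if each vertex shares out its level among its descendants. No condition on the dependence is needed. Their proof gives more: it bounds by $\alpha$ the expected number of vertices at which a search path first goes wrong.

Whoever has located an effect will also report its sign. If wrong signs count as errors, two questions arise:\\
Q1: How large can the probability $\pi$ of an error become?\\
Q2: How large can the expected number $\nu$ of first errors become, that is, of disjoint regions in which the search starts to go wrong?

The related and refined procedures of Meinshausen (2008) and Goeman \& Finos (2012) concern errors of the first kind. Control of sign errors by stepwise tests is known mainly for independent statistics (Shaffer 1980, Finner 1999, Heller \& Solari 2024); Westfall et al.~(2013) examine dependent cases, largely numerically. The closest work is that of Grandhi, Guo \& Romano (2019), who treat a single path of $n$ tests. They prove control under independence and under some forms of positive dependence, given monotone likelihood ratios. For arbitrary dependence they show that the levels $\alpha/2^{i-1}$ are valid and that none can be raised alone. For equal levels $\alpha$ they give the Bonferroni bound $(n+1)\alpha/2$, and leave open whether the resulting level $2\alpha/(n+1)$ can be improved.

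On a tree the levels shrink and the critical values grow along each path. For jointly normal statistics it is this growth that governs Q2: in the worst case, every tripling of the critical value costs a further $\alpha/2$. For normal margins and the binary tree of depth $L$ with level $\alpha2^{-j}$ in layer $j$, our worst-case values are as follows.

\begin{center}
\begin{tabular}{l|c|c}
 & $\pi$ & $\nu$\\ \hline
arbitrary dependence & $\sim\alpha\sqrt{L/2}$ \ \ ($L\to\infty$, $\alpha^2L\to0$) & $\alpha(L+2)/2$\\
jointly normal, $\alpha\le0.1$ & $\alpha+O(\alpha^2)$ & $\sim\frac{\alpha}{2}\log_9L$ \ \ ($L\to\infty$, $\alpha$ fixed)
\end{tabular}
\end{center}

\noindent
The diagonal entries are the subject of this note; the other two are simple remarks. Section 2 fixes the setting. Section 3 answers Q1 exactly for arbitrary dependence. Section 4 contains the main result, the logarithmic bound for Q2 and the example that matches it. Section 5 returns to the two applications proposed by Ehm et al.

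\section{The testing procedure}

Let $\cV$ be a finite rooted tree with root $v_0$. Write $d(v)$ for the set of immediate descendants of $v$, and $v^-$ for its parent. Each vertex carries a statistic $Z_v$ with law $N(\theta_v,1)$ and a level $\alpha(v)\in(0,1)$, and we put $\alpha=\alpha(v_0)$. A \emph{model} is a choice of the means $\theta_v$ and of a joint law with these margins. Let $\varphi$, $\Phi$ and $T=1-\Phi$ be the standard normal density, distribution function and tail. The critical value $c(v)$ is given by $T(c(v))=\alpha(v)/2$. The local Bonferroni condition and the signed version of the procedure read as follows.

\medskip\noindent
(LB)\quad $\sum_{v'\in d(v)}\alpha(v')\le\alpha(v)$ for all $v\in\cV$.

\medskip\noindent
[CaD$^\pm$]\quad\textit{Visit the root. At a visited vertex $v$ with $|Z_v|>c(v)$, declare that $\theta_v$ has the sign of $Z_v$ and visit all of $d(v)$. If $|Z_v|\le c(v)$, abandon the branch.}

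\medskip
A declaration at $v$ is an \emph{error} if $\theta_vZ_v\le0$; this includes the rejection of a true hypothesis $\theta_v=0$. It is a \emph{first error} if all declarations above $v$ are correct. Let $N$ be the number of first errors, and put
\[
\pi=P[N\ge1],\qquad\nu=E\,N .
\]
Thus $\pi$ is the directional familywise error, and $\pi\le\nu$. The proof of Ehm et al.~shows that under (LB) the vertices with $\theta_v=0$ contribute at most $\alpha$ to $\nu$. Replacing $Z_v$ by $-Z_v$ does not change $N$, so we always assume $\theta_v\ge0$. By \emph{halving levels} we mean the levels $\alpha2^{-j}$ in the layers $j=0,\dots,L$ of the complete binary tree.

We use the following standard properties of the hazard rate $m=\varphi/T$. One has $0<m'<1$, so $T$ and $\Phi$ are log-concave. For $x>0$ one has $x<m(x)<x+1/x$, and $m(x)/x$ decreases. In particular,
\begin{equation}\label{tail}
T(y)/T(x)\le\exp\{-(y^2-x^2)/2\}\le\exp\{-x(y-x)\}\qquad(0\le x\le y).
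\end{equation}

\section{Arbitrary dependence}

Let $\pi^*$ be the supremum of $\pi$ over all models. Condition (LB) is not assumed in this section. Define continuous nondecreasing functions $G_v$ by
\[
G_v(s)=\begin{cases}\alpha(v),&0\le s\le\alpha(v)/2,\\ s+T\big(2c(v)-T^{-1}(s)\big),&\alpha(v)/2<s<1,\\ 1,&s\ge1,\end{cases}
\]
and compute upward from the leaves
\[
s(v)=\sum\nolimits_{v'\in d(v)}w(v'),\qquad w(v)=G_v(s(v)).
\]

\begin{proposition}\label{exact}
For every finite tree and all levels, $\pi^*=w(v_0)$.
\end{proposition}

\noindent{\em Proof.}
Let $E_v$ be the event that the procedure, started at $v$, makes an error. We show by induction from the leaves that $\sup P[E_v]=w(v)$. Write $c=c(v)$, $s=s(v)$, $\theta=\theta_v$. If $\theta=0$, then $P[E_v]=\alpha(v)\le w(v)$. If $\theta>0$, then
\[
E_v=\{Z_v<-c\}\cup\Big(\{Z_v>c\}\cap\bigcup\nolimits_{v'\in d(v)}E_{v'}\Big),
\]
so $P[E_v]\le T(c+\theta)+\min\{T(c-\theta),s\}$. Now $T(c+\theta)+T(c-\theta)$ increases in $\theta\ge0$, while $T(c+\theta)+s$ decreases. For $s<1$ the bound is therefore largest at
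\begin{equation}\label{theta}
\vartheta(v)=\max\{0,\,c-T^{-1}(s)\},
\end{equation}
where it is at most $G_v(s)$. For $s\ge1$ there is nothing to prove.

Conversely, choose models on the subtrees below $v$ with $P[E_{v'}]$ close to $w(v')$. Lay consecutive arcs of lengths $P[E_{v'}]$ around a circle of circumference one, and pick a uniform point. Draw the statistics of the subtree at $v'$ conditionally on $E_{v'}$ if the point lies in the corresponding arc, and conditionally on the complement otherwise. This preserves the law of each subtree, and $\bigcup E_{v'}$ gets probability $t=\min\{1,\sum P[E_{v'}]\}$.

If $t\le\alpha(v)/2$, take $\theta=0$. Otherwise let $\alpha(v)/2<t'<t$ and take $\theta>0$ with $T(c-\theta)=t'$. Couple $Z_v$ in the same way so that $\{Z_v>c\}\subset\bigcup E_{v'}$. Then $P[E_v]=G_v(t')$, and continuity of $G_v$ completes the induction.\qed

\medskip
For halving levels, $\alpha=0.05$ and $L=1$, this already gives $\pi^*\approx0.061$. In general the recursion says that the total levels of the layers add up in squares.

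\begin{corollary}\label{squares}
{\rm(a)} If numbers $\beta(v)\ge0$ satisfy $\beta(v)^2\ge\alpha(v)^2+\big(\sum_{v'\in d(v)}\beta(v')\big)^2$ for all $v$, then $\pi^*\le\beta(v_0)$.

\noindent{\rm(b)} On the binary tree with level $\gamma_j2^{-j}$ in layer $j$, put $\Gamma^2=\sum_{j=0}^L\gamma_j^2$. Then
\[
\big(2^{-1/2}-o(1)\big)\,\Gamma\le\pi^*\le\Gamma,
\]
where $o(1)$ refers to $\Gamma\to0$ and is uniform in $L$ and the $\gamma_j$.

\noindent{\rm(c)} For halving levels, $\pi^*\sim\alpha\sqrt{L/2}$ as $L\to\infty$ and $\alpha^2L\to0$. If instead $\alpha$ is fixed, then $\pi^*=1$ for all sufficiently large $L$.
\end{corollary}

\noindent{\em Proof.}
Since $-1\le(\ln T)''\le0$, the product $T(c-\vartheta)T(c+\vartheta)$ lies between $e^{-\vartheta^2}T(c)^2$ and $T(c)^2$. For $\alpha(v)/2\le s(v)<1$ we have $s=T(c-\vartheta)$ and $w=s+T(c+\vartheta)$, whence
\begin{equation}\label{incr}
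\tfrac12\alpha(v)^2e^{-\vartheta(v)^2}\le w(v)^2-s(v)^2\le\min\Big\{\alpha(v)^2,\ \tfrac12\alpha(v)^2+\frac{\alpha(v)^4}{16s(v)^2}\Big\}.
\end{equation}
This also holds for $s(v)<\alpha(v)/2$, where $w(v)=\alpha(v)$. The upper bound is trivial for $s(v)\ge1$. Induction gives (a) and the upper bound in (b).

On the binary tree put $W_j=2^jw(v)$ for $v$ in layer $j$, and $W_{L+1}=0$. Then $s(v)=2^{-j}W_{j+1}\le2^{-j}\Gamma$. For $\Gamma<1/2$, (\ref{tail}) and (\ref{theta}) give
\[
\vartheta(v)\le\ln(2\Gamma/\gamma_j)\big/T^{-1}(2^{-j}\Gamma).
\]
Fix $\varepsilon>0$, and recall that $T^{-1}(x)\sim\sqrt{2\ln(1/x)}$ as $x\to0$. As $\Gamma\to0$, the last bound tends to zero uniformly over the layers with $\gamma_j\ge\varepsilon\Gamma/(j+1)$. The other layers contribute less than $2\varepsilon^2\Gamma^2$ to $\Gamma^2$. Multiplying (\ref{incr}) by $4^j$ and summing gives $W_0^2\ge(\frac12-o(1))(1-2\varepsilon^2)\Gamma^2$. This proves (b).

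For halving levels and any $M>0$, apply the second upper bound in (\ref{incr}) as soon as $W_{j+1}\ge M\alpha$. This gives
\[
W_0^2\le(M^2+1)\alpha^2+(L+1)\alpha^2\Big(\frac12+\frac1{16M^2}\Big),
\]
which together with (b) proves the first part of (c). Finally, fix $\alpha$ and suppose $\pi^*<1$. Then $s(v)<1$ everywhere, and $W_j\le W_0<1$. As above, $\vartheta(v)\le\ln(2/\alpha)/T^{-1}(1/4)$ in all layers $j\ge2$. By (\ref{incr}) each of these layers adds at least a fixed positive amount to $W_0^2$, so $L$ is bounded.\qed

\bigskip\noindent{\bf Remarks.}
The proofs of Proposition \ref{exact} and Corollary \ref{squares}(a) apply to any location family with a positive, symmetric, log-concave density. For such families a path of $n$ tests may thus be run at the common level $\alpha/\sqrt n$, which improves on the level $2\alpha/(n+1)$ of Grandhi et al.~for every $n\ge2$.

Under arbitrary dependence Q2 is easy: for halving levels, $\sup\nu=\alpha(L+2)/2$. A vertex contributes at most $\alpha(v)/2$ if $\theta_v>0$, and the topmost vertices with $\theta_v=0$ add at most a further $\alpha/2$ in total. For the converse, give the leaves mean zero and all other vertices a small common mean $\theta>0$. One can then arrange $\{|Z_v|>c(v)\}\subset\{Z_{v^-}>c(v^-)\}$ for all $v\ne v_0$, and let $\theta\downarrow0$.

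\section{Jointly normal statistics}

From now on $(Z_v)$ is jointly normal, with arbitrary means and an arbitrary correlation matrix.

\begin{proposition}\label{upper}
If {\rm(LB)} holds and $\alpha\le0.1$, then every jointly normal model satisfies
\begin{equation}\label{main}
\nu\ \le\ \alpha+\frac12\sum_{v\ne v_0}\alpha(v)\log_3\frac{c(v)}{c(v^-)}\ \le\ \alpha\Big(1+\frac12\log_3R\Big),\qquad R=\frac{\max_vc(v)}{c(v_0)}.
\end{equation}
\end{proposition}

The idea is to write the probability of reaching a vertex without error as $T(r)$. If $r>0$, a test that makes full use of its wrong tail must at least triple $r$. The factor $3$ comes from a reflection.

\medskip\noindent{\em Proof.}
By continuity we may assume that the correlation matrix is nonsingular.

\medskip\noindent{\em Step 1: reduction to one path.}
Let $f(v)$ be the probability of a first error at $v$. Write $v\preceq v^*$ if $v$ lies on the path from $v_0$ to $v^*$, endpoints included. It suffices to show that for every $v^*$,
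\begin{equation}\label{path}
\sum_{v\preceq v^*}\frac{f(v)}{T(c(v))}\le2+\log_3\frac ba,\qquad a=c(v_0),\quad b=c(v^*).
\end{equation}
Indeed, the numbers $\mu(v)=\alpha(v)-\sum_{v'\in d(v)}\alpha(v')$ are nonnegative, and $\alpha(v)=\sum_{v^*\succeq v}\mu(v^*)$. Hence
\begin{equation}\label{flow}
\nu=\frac12\sum_{v^*}\mu(v^*)\sum_{v\preceq v^*}\frac{f(v)}{T(c(v))}\le\sum_{v^*}\mu(v^*)\Big(1+\frac12\log_3\frac{c(v^*)}{c(v_0)}\Big).
\end{equation}
The right side is at most $\alpha(1+\frac12\log_3R)$. Expanding each logarithm along its path shows that it equals the middle term of (\ref{main}).

\medskip\noindent{\em Step 2: reduction to one test.}
Fix $v\preceq v^*$ and write $c=c(v)$, $\theta=\theta_v$. By (LB) we have $a\le c\le b$, and $\alpha\le0.1$ gives $a^2\ge2.7$. Let $K$ be the event that $Z_{v'}>c(v')$ at every vertex $v'$ strictly above $v$. The variable $X=\theta-Z_v$ is standard normal. Put
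\[
Q=P[K],\qquad p=P[X>\theta+c\mid K],\qquad q=P[X<\theta-c\mid K],\qquad\tau=\frac{Qp}{T(c)}\le1,
\]
and define $r<r'$ by $T(r)=Q$ and $T(r')=Qq$. At the root $r=-\infty$, and the value $r'$ of one vertex is the value $r$ of the next. Consider the continuous increasing function
\[
\Psi(x)=\begin{cases}T(2a-x)/T(a),&x\le a,\\ 1+\log_3(x/a),&a\le x\le b,\\ 2+\log_3(b/a)-T(x)/T(b),&x\ge b.\end{cases}
\]
We shall prove that
\begin{equation}\label{step}
\tau\le\Psi(r')-\Psi(r).
\end{equation}
This implies (\ref{path}). As long as the means on the path are positive, $f(v)/T(c)=\tau$. At the first vertex with mean zero there is the additional term
\[
T(r')/T(c)\le\min\{1,\,T(r')/T(b)\}\le\Psi(\infty)-\Psi(r'),
\]
and below that vertex $f$ vanishes. The sum in (\ref{path}) is therefore at most $\Psi(\infty)-\Psi(-\infty)=2+\log_3(b/a)$.

\medskip\noindent{\em Step 3: two consequences of convexity.}
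Ehrhard's (1983) inequality states that for a Gaussian measure $\gamma$, convex sets $C,D$ and $0<t<1$,
\[
\Phi^{-1}\big(\gamma(tC+(1-t)D)\big)\ge t\,\Phi^{-1}(\gamma(C))+(1-t)\,\Phi^{-1}(\gamma(D)).
\]
Given $X=x$, the statistics above $v$ have a fixed covariance and a mean that is affine in $x$. Applying the inequality to translates of an orthant shows that, for $v\ne v_0$, the finite function
\[
g(x)=\Phi^{-1}\big(P[K\mid X=x]\big)
\]
is concave.

Consequently the density of $X$ given $K$ is $\varphi$ times a positive log-concave function; at the root this is trivial. The increasing map that carries $N(0,1)$ to such a law is $1$-Lipschitz (Caffarelli 2000). It sends $-T^{-1}(q)$ to $\theta-c$ and $T^{-1}(p)$ to $\theta+c$. Therefore
\begin{equation}\label{iso}
T^{-1}(p)+T^{-1}(q)\ge2c.
\end{equation}
Log-concavity now gives
\begin{equation}\label{pq}
pq\le T(c)^2,\qquad\mbox{and}\qquad p\le(1-q)\,\frac{T(c)}{1-T(c)}\quad\mbox{if }q\ge T(c).
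\end{equation}
For the second bound put $y=T^{-1}(q)\le c$, and note that $p/(1-q)\le\Phi(y-2c)/\Phi(y)$, which increases in $y$. The same bound holds with $p$ and $q$ interchanged.

\medskip\noindent{\em Step 4: the tripling inequality.} We claim that
\begin{equation}\label{triple}
\tau\le\log_3(r'/r)\qquad\mbox{if }r>0.
\end{equation}
Put $\lambda=r'/r$, and suppose first that $\lambda\le\sqrt3$. The first bound in (\ref{pq}) gives
\[
\tau\le Q\sqrt{p/q}\le Q\sqrt{(1-q)/q}.
\]
Hence $\tau\le3Q(1-q)$ if $e^{-2}\le q\le\frac12$. The second bound in (\ref{pq}) gives the same for $q\ge\frac12$. Since $x\varphi(x)\le\frac14$, in both cases
\[
\tau\le3\int_r^{r'}\varphi\le\tfrac34\ln\lambda\le\log_3\lambda.
\]
If $q<e^{-2}$, put $\kappa=\lambda^2-1\in(0,2]$. As $m(x)/x$ decreases, $\int_0^{\lambda r}m\le\lambda^2\int_0^rm$, which means $q\ge(2Q)^\kappa$. Thus
\[
\tau\le\tfrac12q^{1/\kappa-1/2}\le\tfrac12e^{1-2/\kappa}\le\kappa/4\le\log_9(1+\kappa)=\log_3\lambda.
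\]

If $\lambda>\sqrt3$ and $\tau\le\frac12$, then (\ref{triple}) is obvious. So let $\tau>\frac12$. We show that $\lambda\ge1+2\tau$, which is at least $3^\tau$.

We first replace $K$ by a half-space. Let $V=\rho X+\sqrt{1-\rho^2}\,\xi$, with $\xi$ an independent standard normal variable. At $\rho=\pm1$ the probability $P[V>r,\,X<\theta-c]$ takes the two extreme values compatible with the probabilities of the two events. Since $0<P[K\mid X]<1$, the number $T(r')$ lies strictly between these extremes. So we can fix $\rho\in(-1,1)$ with
\begin{equation}\label{half}
P[V>r,\,X<\theta-c]=T(r').
\end{equation}
Let $\ell(x)=(\rho x-r)/\sqrt{1-\rho^2}$ and $\Delta=(\Phi\circ g-\Phi\circ\ell)\,\varphi$. Then $\Delta$ has integral zero over each of $(-\infty,\theta-c)$ and $(\theta-c,\infty)$. By concavity of $g$ the set $\{\Delta\ge0\}$ is an interval, and it must meet the first half-line. On the second half-line $\Delta$ can therefore change sign only from plus to minus. It follows that $\int_{\theta+c}^\infty\Delta\le0$, and by (\ref{tail}),
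\begin{equation}\label{tau}
\tau\le e^{-c\theta}\,P[V>r\mid X>\theta+c].
\end{equation}
As $\tau>\frac12$ and $r>0$, this forces $\rho>0$.

Put $\delta=\max\{0,\,c(r/\rho-\theta-c)\}$. Given $X>\theta+c$, the variable $c(X-\theta-c)$ is stochastically smaller than a standard exponential variable $\eta$, again by (\ref{tail}). If $\delta>0$, the probability in (\ref{tau}) is thus at most $P[\eta+Y>\delta]$, for an independent centred normal variable $Y$. We have
\begin{equation}\label{expo}
P[\eta+Y>\delta]\le1-\delta/2\qquad(0<\delta\le1).
\end{equation}
It is enough to check this for $Y$ uniform on $[-t,t]$, since a centred normal law is a mixture of such laws. For $t\ge\delta$ the probability is $\frac12+(1-\delta-e^{-\delta-t})/(2t)$, and (\ref{expo}) reduces to $(1-\delta)(1-t)\le e^{-\delta-t}$. For $t\le\delta$ it is $e^{-\delta}\sinh(t)/t$, which is largest at $t=\delta$.

By (\ref{expo}) and monotonicity, $\delta\ge1$ would give $\tau\le\frac12$. Hence $\delta<1$ and
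\[
\tfrac12<\tau\le e^{-z},\qquad\mbox{where }z=c\theta+\delta/2.
\]
In particular $z<\ln2$ and $\theta<c$.

Now reflect. The variable $V-2\rho X$ is standard normal, and it exceeds $r+2\rho(c-\theta)$ on the event in (\ref{half}). Therefore $r'\ge r+2\rho(c-\theta)$, and
\[
\frac{\lambda-1}2\ \ge\ \frac{c^2-c\theta}{c^2+c\theta+\delta}\ =\ 1-\frac{2z}{c^2+c\theta+\delta}\ \ge\ \frac{c^2-z}{c^2+z}\ \ge\ e^{-z}\ \ge\ \tau.
\]
For $z>0$ the last inequality but one is equivalent to $c^2\ge z\coth(z/2)$. It holds because $z\coth(z/2)\le3\ln2<2.7$ for $z\le\ln2$. This proves (\ref{triple}).

\medskip\noindent{\em Step 5: proof of (\ref{step}).}
Put $F(u)=T(2a-\Phi^{-1}(u))/T(a)$, so that $\Psi(x)=F(\Phi(x))$ for $x\le a$. Then $F(0)=0$, and $F$ is convex because $F'(\Phi(x))$ is proportional to $e^{2ax}$. There are five cases.

\smallskip
(i) \emph{$r'\le a$.} Here $y=T^{-1}(q)\le r'\le a$, and (\ref{iso}) gives $\tau\le Q\,T(2c-y)/T(c)$. The logarithmic derivative of this bound in $c$ is $m(c)-2m(2c-y)$, which is negative for $c\ge y$. So we may replace $c$ by $a$, and
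\[
\tau\le QF(1-q)\le Q\int_0^{1-q}F'(1-Q+Qu)\,du=F(1-Qq)-F(1-Q)=\Psi(r')-\Psi(r).
\]

(ii) \emph{$r\ge b$.} Here $\tau\le Q(1-q)/T(b)=\Psi(r')-\Psi(r)$.

\smallskip
In the remaining cases $r<b$ and $r'>a$. Put $\Lambda(x)=1+\log_3(x/a)$.

\smallskip
(iii) \emph{$r\ge a/2$ and $r'\le2b$.} By (\ref{triple}) it suffices to show that $\Psi\le\Lambda$ on $[a/2,a]$ and $\Psi\ge\Lambda$ on $[b,2b]$. On $[a/2,a]$ the function $\Psi-\Lambda$ is convex and vanishes at $a$. Moreover
\[
\Psi(a/2)\le e^{-5a^2/8}<0.19<\Lambda(a/2).
\]
At the point $b(1+x)$, $0\le x\le1$, we have
\[
1-T(b(1+x))/T(b)\ge1-e^{-2.7x}\ge0.93\,x\ge\log_3(1+x).
\]

(iv) \emph{$r<a/2$.} Put $A=(1+a^2)\ln3$. For $a^2\ge2.7$ one has $Ae^{-5a^2/8}<0.76<\Phi(a/2)$. Convexity of $F$ thus gives
\[
\Psi(r)\le(1-Q)\,\Psi(a/2)/\Phi(a/2)\le(1-Q)/A.
\]
By (\ref{pq}), $p\le T(c)$ or $q\le T(c)$. If $p\le T(c)$, then $\tau\le Q\le1-\Psi(r)\le\Psi(r')-\Psi(r)$. If $q\le T(c)$, then $T(r')\le QT(a)$. For $x>a$ we have $x\varphi(x)\le a\varphi(a)\le(1+a^2)T(a)$, so $\Psi'\ge\varphi/(AT(a))$ on $(a,b)$. The same is clear on $(b,\infty)$. Hence
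\[
\Psi(r')\ge1+(1-Q)/A\ge\tau+\Psi(r).
\]

(v) \emph{$r\ge a/2$ and $r'>2b$.} Put
\[
B=(1+b^2)\ln3,\qquad\omega=T(b)/Q<1,\qquad\varepsilon=T(r')/T(b)=q/\omega.
\]
Since $b^2\ge2.7$, we have $B\varepsilon\le Be^{-3b^2/2}<0.08$ and $BT(b)<0.21$. Also $1-\omega\le\ln(1/\omega)=\int_r^bm\le B\log_3(b/r)$. With $\Psi(r)\le\Lambda(r)$ from (iii), this gives
\[
\Psi(r')-\Psi(r)\ge1-\varepsilon+(1-\omega)/B.
\]
Suppose that (\ref{step}) fails. Then $1-\tau\omega\le(1-\tau)+(1-\omega)<B\varepsilon$, so $\tau\omega>0.92$. From $p=\tau T(c)/Q\ge\tau\omega$ we get $1-p<B\varepsilon$, and from $p\le1$ we get $T(c)\le T(b)/(\tau\omega)$. Now use (\ref{pq}) with $p$ and $q$ interchanged, together with $T(c)<0.06$:
\[
\varepsilon=\frac q\omega\le\frac{(1-p)\,T(c)}{\omega\,(1-T(c))}\le\frac{BT(b)}{0.92^2\cdot0.94}\,\varepsilon<\varepsilon.
\]
This contradiction proves (\ref{step}) and the proposition.\qed

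\medskip
The example below repeats the reflection of Step 4 at widely spaced layers. For halving levels let $c_j$ be the critical value in layer $j$, so that $R=c_L/c_0$. Let $\nu^*$ be the supremum of $\nu$ over all jointly normal models.

\begin{proposition}\label{lower}
Consider halving levels with $\alpha\le0.1$. If $k\ge0$ is an integer, $h>0$, and
\begin{equation}\label{room}
c_L\ge3^k\big(c_0+(k+2)(h+1)\big),
\end{equation}
then $\nu^*\ge\alpha\,(1+k/2)\,\big(1-(k+2)T(h)\big)$.
\end{proposition}

\noindent{\em Proof.}
Put $n=k+2$, and let $\xi_1,\dots,\xi_{k+1}$ be independent standard normal variables. Define $X_1=V_1=\xi_1$,
\[
X_{i+1}=\frac{-V_i+\sqrt2\,\xi_{i+1}}{\sqrt3},\qquad V_{i+1}=V_i+\frac2{\sqrt3}X_{i+1}=\frac{V_i+\sqrt8\,\xi_{i+1}}3\qquad(1\le i\le k),
\]
and $X_n=-V_{k+1}$. All these variables are standard normal. Put
\[
t_1=1,\qquad t_i=3^{i-3/2}\quad(2\le i\le k+1),\qquad t_n=3^k.
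\]
Then ${\rm Cov}(X_i,V_i)=t_i/3^{i-1}$, so ${\rm Cov}(X_i,V_l)=t_i/3^{l-1}$ for $i\le l\le k+1$. It follows that
\begin{equation}\label{cov}
{\rm Cov}(X_i,X_l)=-t_i/t_l\qquad(1\le i<l\le n).
\end{equation}

By (\ref{tail}), $c_{j+1}-c_j\le(\ln2)/c_j<1$. Let $j_i$ be the first layer with $c_{j_i}\ge t_i(c_0+(i-1)(h+1))$; it exists by (\ref{room}). Write $c_{j_i}=t_is_i$. Then $s_i$ exceeds $c_0+(i-1)(h+1)$ by at most one. Thus $s_l\ge s_i+h$ for $l>i$, and $j_1<\dots<j_n$.

Put $Z_v=X_i+\theta$ for $v$ in layer $j_i$, with $\theta>0$. Give all other vertices independent statistics with mean $M$. As $\theta\downarrow0$ and $M\to\infty$, the probability of a first error at a given vertex in layer $j_l$ tends to
\[
P\big[X_l<-c_{j_l},\ X_i>c_{j_i}\mbox{ for all }i<l\big].
\]
By (\ref{cov}), given $X_l=x<-t_ls_l$, each $X_i$ with $i<l$ is normal with variance at most one and mean greater than $t_is_l\ge c_{j_i}+h$. The displayed probability is therefore at least $T(c_{j_l})(1-nT(h))$. Since $2^jT(c_j)=\alpha/2$, each of the $n$ chosen layers contributes at least $\frac\alpha2(1-nT(h))$ to the limit of $\nu$.\qed

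\begin{corollary}\label{sharp}
Consider halving levels.

\noindent{\rm(a)} For fixed $\alpha\le0.1$, one has $\nu^*\sim\frac\alpha2\log_9L$ as $L\to\infty$.

\noindent{\rm(b)} For every integer $k\ge0$ there are depths $L(\alpha)$ such that $R\to3^k$ and $\nu^*/\alpha\to1+k/2$ as $\alpha\to0$.
\end{corollary}

\noindent{\em Proof.}
The upper bounds come from (\ref{main}). In (a) we have $c_L\sim\sqrt{2L\ln2}$, so $\log_3R\sim\log_9L$. Take $h=k$ and the largest $k$ satisfying (\ref{room}); then $k\sim\log_9L$ as well. In (b) take $h=\sqrt{c_0}$ and the least $L$ satisfying (\ref{room}), and note that $c_0\to\infty$.\qed

\bigskip\noindent{\bf Remarks.}
The value of $\nu$ depends only on the joint law along each path, so the example works equally well with a fresh variable $\xi$ at each vertex.

To first order the binary tree is the worst tree of its size. By (\ref{tail}), $c(v)^2\le c(v_0)^2+2\ln(\alpha/\mu(v))$ whenever $\mu(v)>0$. The weights $\mu(v)/\alpha$ have entropy at most $\ln|\cV|$, and $c(v_0)^2>2$. Under the hypotheses of Proposition \ref{upper}, Jensen's inequality in (\ref{flow}) therefore gives
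\[
\nu\le\alpha\big(1+\tfrac12\log_9(1+\ln|\cV|)\big).
\]

The growth of $\nu^*$ comes from errors that occur together; the probability $\pi$ does not share it. Keep the hypotheses and notation of Proposition \ref{upper}, and put $C=1/(1-\alpha/2)$. By induction from the leaves, a first error at or below $v$ has probability at most $T(c)(1+CQ)$. For $\theta>0$ this probability, divided by $T(c)$, is at most $\tau+\min\{Qq/T(c),\,1+CQq\}$. That is at most $1+Q$ if $q<T(c)$, and at most $1+CQ$ otherwise, by (\ref{pq}). For $\theta=0$ the same ratio is at most $Qp/T(c)+Qq/T(c)$, where both terms are at most $1$ and one of them is at most $Q$. Hence $\pi\le\alpha+\alpha^2/(4-2\alpha)$.

\section{Two applications}

\noindent{\bf Signs of EEG deflections.}
Suppose that the recording is a Gaussian process with known covariance, and that $Z_v$ is its standardized average over a dyadic time interval. First errors then mark disjoint intervals in which a deflection is claimed that is absent or has the opposite polarity. For halving levels with $\alpha=0.05$ and $L=10$, the Bonferroni inequality gives $\nu\le0.30$. Proposition \ref{upper} gives $\nu<0.067$, whatever the autocorrelation, and lowering the root level to $0.037$ ensures $\nu<0.05$. Interval averages obey linear relations, and we do not claim that the example of Proposition \ref{lower} can be realized with them.

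\medskip\noindent{\bf Signs of wavelet coefficients.}
The detail coefficients of an orthonormal wavelet transform of $2^{L+1}$ observations form a binary tree of depth $L$. They obey no such relations, so every jointly normal model arises from some signal and some noise covariance. Under halving levels, Corollary \ref{sharp} thus describes the worst case for the expected number of topmost retained coefficients with a wrong sign. If the standardized coefficients are known only to have normal margins, halving levels give no guarantee that is uniform in $L$, by Corollary \ref{squares}(c). Levels $\gamma_j2^{-j}$ with $\sum\gamma_j^2\le\beta^2$ then ensure $\pi\le\beta$. As $\beta\to0$, this bound on $(\sum\gamma_j^2)^{1/2}$ cannot be relaxed by more than a factor $\sqrt2+o(1)$.

\section*{References}

\begin{list}{}{\leftmargin7mm\itemindent-7mm\itemsep0mm}
\item {\sc Caffarelli, L.~A.} (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. {\em Comm.~Math.~Phys.} {\bf214}, 547--563.
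\item {\sc Ehm, W., Kornmeier, J.~\& Heinrich, S.} (2009). Multiple testing via successive subdivision. arXiv:0902.2296.
\item {\sc Ehm, W., Kornmeier, J.~\& Heinrich, S.~P.} (2010). Multiple testing along a tree. {\em Electron.~J.~Statist.} {\bf4}, 461--471.
\item {\sc Ehrhard, A.} (1983). Sym\'etrisation dans l'espace de Gauss. {\em Math.~Scand.} {\bf53}, 281--301.
\item {\sc Finner, H.} (1999). Stepwise multiple test procedures and control of directional errors. {\em Ann.~Statist.} {\bf27}, 274--289.
\item {\sc Goeman, J.~J.~\& Finos, L.} (2012). The inheritance procedure: multiple testing of tree-structured hypotheses. {\em Stat.~Appl.~Genet.~Mol.~Biol.} {\bf11}(1).
\item {\sc Grandhi, A., Guo, W.~\& Romano, J.~P.} (2019). Control of directional errors in fixed sequence multiple testing. {\em Statist.~Sinica} {\bf29}, 1047--1064. arXiv:1602.02345.
\item {\sc Heller, R.~\& Solari, A.} (2024). Simultaneous directional inference. {\em J.~R.~Statist.~Soc.}~B {\bf86}, 650--670.
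\item {\sc Meinshausen, N.} (2008). Hierarchical testing of variable importance. {\em Biometrika} {\bf95}, 265--278.
\item {\sc Shaffer, J.~P.} (1980). Control of directional errors with stagewise multiple test procedures. {\em Ann.~Statist.} {\bf8}, 1342--1347.
\item {\sc Westfall, P.~H., Bretz, F.~\& Tobias, R.~D.} (2013). Directional error rates of closed testing procedures. {\em Statist.~Biopharm.~Res.} {\bf5}, 345--355.
\end{list}

\end{document}
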